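# On the Moments Needed by a Two Timescale Stochastic Approximation Algorithm with a Learned Baseline

Claude

*Autonomous unpublished manuscript*

**Abstract**

Singh, Kantas, Vo, Doucet and Evans analysed a stochastic gradient algorithm in which a faster recursion learns a variance reducing baseline $b$. They assume moments of every order and damp the gradient step by a factor of order $1/(1+|b|)$. We determine how far these two requirements can be relaxed. We assume a smooth criterion that is bounded below, gradient estimates of bounded variance, and a score with uniformly positive definite second moment.

Without damping, $8/3$ moments of the score, together with $4/3$ moments of its product with the regression target, make the gradient tend to zero almost surely for all square summable step-sizes with divergent sum. The baseline itself may be unbounded. The exponent is sharp: below $8/3$, for suitable step-sizes, learning the baseline makes the iterates almost surely unbounded on a strictly convex problem that is solved without a baseline. With damping $(1+|b|)^{-\gamma}$, the sharp exponent is $8(1-\gamma)/(3-2\gamma)$ for $\gamma<1/2$, and any exponent above two suffices for $\gamma\ge1/2$. We also treat power law step-sizes, and apply both bounds to bearings-only observer trajectory planning.

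## 1 The Algorithm and its Convergence

In [13], the path of an observer is optimised by a two timescale stochastic approximation (SA) algorithm. This section proves convergence of that algorithm with fewer moments and less damping. Section 2 gives the matching lower bounds. Section 3 applies the results to observer trajectory planning (OTP), and Section 4 verifies the hypotheses for that application.

**Notation 1** *We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $x(i)$ for a component of a vector, and $\mathbf 1$ for the vector of ones. The symbols $E_\theta$ and $P_\theta$ refer to one sample drawn at the parameter $\theta$. The symbols $E_k$ and $P_k$ are conditional on the history $\mathcal F_k$ up to iteration $k$. Constants $c,C>0$ may change from line to line, and $x_k\asymp y_k$ means $cy_k\le x_k\le Cy_k$.*

Starting from fixed $\theta_1,b_1\in R^d$, draw $\omega_{k+1}\sim P_{\theta_k}$ given $\mathcal F_k$, and set

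$$\theta_{k+1}=\theta_k-\alpha_k\Gamma(b_k)D(\theta_k)\big(h_{\theta_k}(\omega_{k+1})-S_{\theta_k}(\omega_{k+1})b_k\big),\tag{1}$$

$$b_{k+1}=b_k+\beta_k\Delta_{k+1},\qquad \Delta_{k+1}=S_{\theta_k}(\omega_{k+1})h_{1,\theta_k}(\omega_{k+1})-S^2_{\theta_k}(\omega_{k+1})b_k .\tag{2}$$

The *score* $S_\theta$ is a diagonal matrix of mean zero. The vector $h_\theta=h_{1,\theta}+h_{2,\theta}$ is such that $D(\theta)h_\theta$ estimates the gradient of a criterion $J$. Recursion (2) regresses $h_{1,\theta}$ on the score, and so learns the minimum variance baseline for that term (see [4]). We allow the damping factor

$$\Gamma(b)=C_0(1+|b|)^{-\gamma},\qquad 0\le\gamma\le1,\qquad\text{and put}\quad r=2(1-\gamma).\tag{3}$$

The algorithms of [13] have $\gamma=1$, with $D$ the identity or the Jacobian of a reparametrisation. The undamped algorithm has $\gamma=0$.

Tails are measured by the moments $E_\theta Z_\theta^p$ of

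$$Z_\theta=\big(|S_\theta|^2+|S_\theta h_{1,\theta}|\big)^{1/2}.$$

In OTP, $h_{1,\theta}$ is a bounded multiple of $S_\theta\mathbf 1$, so these are in effect the moments of the score. For $\gamma<1/2$, define

$$p_*(\gamma)=\frac{4r}{r+1}=\frac{8(1-\gamma)}{3-2\gamma}.\tag{4}$$

Under Assumptions 1–4 below, the results are as follows.

| Almost sure conclusion | Holds for all step-sizes if | Can fail if |
|---|---|---|
| $\nabla J(\theta_k)\to0$, no damping | $p\ge8/3$ | $p<8/3$ |
| $\nabla J(\theta_k)\to0$, $\gamma<1/2$ | $p\ge p_*(\gamma)$ | $p<p_*(\gamma)$ |
| $\nabla J(\theta_k)\to0$, $\gamma\ge1/2$ | $p>2$ | |
| $\liminf_k\lvert\nabla J(\theta_k)\rvert=0$, any $\gamma$ | $p>2$ | |
| $\sup_k\lvert b_k\rvert<\infty$, any $\gamma$ | $p\ge4$ | $p<4$ |

The first two rows are the main contribution. The following heuristic explains the exponent $8/3$.

A score of size $z$ displaces the baseline by about $\beta_kz^2$, and the displacement lasts about $1/\beta_k$ iterations. During this time it is multiplied by fresh scores of mean zero. Hence $\theta$ makes a random walk of total size $\alpha_k\sqrt{\beta_k}\,z^2$. The largest admissible step-sizes are close to $k^{-1/2}$, and the largest of $k$ scores is about $k^{1/p}$. The excursions therefore have size $k^{2/p-3/4}$.

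The analysis in [13] assumes all moments and proves $\liminf_k|\nabla J(\theta_k)|=0$. It relies on the tracking theorem of Konda and Tsitsiklis [7], and its damping factor is of the kind used in [8]. General two timescale results assume that both iterates are bounded [2], or give conditions that make them so [10, 11]. They do not cover the range $8/3\le p<4$, where the slow iterate converges although the fast one can be unbounded.

Heavy tails are better understood for a single recursion. Kouritzin and Sadeghi [9] treat linear recursions such as (2) through Marcinkiewicz strong laws. The last row of the table is of that type, and we include it only for comparison. For stochastic gradient methods, see [14] for moment bounds under infinite variance and [6] for sharp step-size conditions with rare shock counterexamples. A different way in which a baseline can affect convergence, specific to natural policy gradients, appears in [3].

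### 1.1 Moments of the fast timescale

**Assumption 1** The step-sizes are deterministic and non-negative, with $\sum_k\alpha_k=\infty$ and $\sum_k(\alpha_k^2+\beta_k^2)<\infty$.

**Assumption 2** The criterion $J$ is bounded below and $\nabla J$ is Lipschitz. The functions $|D(\theta)|$ and $E_\theta|h_\theta|^2$ are bounded. Moreover $E_\theta S_\theta=0$ and $D(\theta)E_\theta h_\theta=\nabla J(\theta)$.

**Assumption 3** For some $a>0$, $E_\theta S_\theta^2\ge aI$ for all $\theta$.

**Assumption 4** For some $p>2$, $\sup_\theta E_\theta Z_\theta^p<\infty$.

We require neither monotone step-sizes nor a separation of the timescales. By *power law step-sizes* we mean

$$\alpha_k\asymp k^{-\mu},\qquad\beta_k\asymp k^{-\nu},\qquad\tfrac12<\nu<\mu\le1.$$

These satisfy Assumption 1, and also all the step-size conditions of [13].

Put $\rho=a^{-1}\sup_\theta E_\theta Z_\theta^2$. By (2) and Assumption 3,

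$$|\Delta_{k+1}|\le Z_{\theta_k}^2(\omega_{k+1})(1+|b_k|),\qquad b_k^TE_k\Delta_{k+1}\le-a|b_k|(|b_k|-\rho).\tag{5}$$

We will use the standard fact that $z\mapsto|z|^{q-2}z$ is Hölder continuous of order $q-1$ when $1<q\le2$. The first lemma is a $q$-th moment argument of the kind used in [14].

**Lemma 2** *Let Assumptions 1 and 3 hold, and Assumption 4 with $p=2q$, $1<q\le2$. Put $\Phi(b)=(|b|-\rho)_+^q$.*

*(a) $\sup_kE|b_k|^q<\infty$.*

*(b) For power law step-sizes, $E\Phi(b_k)=O(k^{-\nu(q-1)})$.*

*(c) If $p=4$, then $\sup_k|b_k|<\infty$ almost surely.*

**Proof.** Let $y(b)$ be $b$ minus its projection on the ball of radius $\rho$. The map $y$ is Lipschitz and $\nabla\Phi=q|y|^{q-2}y$, so $\nabla\Phi$ is Hölder of order $q-1$. Together with (5), this gives

$$E_k\Phi(b_{k+1})\le(1-qa\beta_k)\Phi(b_k)+C\beta_k^q(1+\Phi(b_k)).$$

Since $q>1$ and $\beta_k\to0$, for large $k$ we have $a\beta_k\le1$ and

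$$E_k\Phi(b_{k+1})\le(1-a\beta_k)\Phi(b_k)+C\beta_k^q.\tag{6}$$

Taking expectations proves (a) by induction.

For (b), put $\eta=\nu(q-1)$ and suppose $E\Phi(b_k)\le C'k^{-\eta}$. If $C'$ and $k$ are large, (6) and $k\beta_k\to\infty$ give

$$E\Phi(b_{k+1})\le C'k^{-\eta}(1-a\beta_k/2)\le C'(k+1)^{-\eta}.$$

For (c), (6) shows that $\Phi(b_k)+C\sum_{j\ge k}\beta_j^2$ is eventually a non-negative supermartingale. ∎

**Remark 3** *In [13] the factor $\Gamma$ is introduced to keep $b_k$ bounded. Lemma 2(c) shows that it is not needed for this when $p\ge4$. Corollary 11(c) shows that it cannot achieve this when $p<4$.*

### 1.2 Convergence of the slow timescale

We need two classical results.

**Lemma 4** *(a) [12] Let $G_k,X_k,Y_k$ be non-negative and adapted, with $E_kG_{k+1}\le G_k-X_k+Y_k$. If $\sum_kY_k<\infty$ almost surely, then almost surely $G_k$ converges and $\sum_kX_k<\infty$.*

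*(b) [5, Theorem 2.17] A martingale with increments $d_k$ converges almost surely on the event $\{\sum_kE_k|d_{k+1}|^2<\infty\}$.*

The next lemma reduces convergence to a weighted sum of the baselines.

**Lemma 5** *Under Assumptions 1–4, $\liminf_k|\nabla J(\theta_k)|=0$ almost surely. Suppose in addition that*

$$\sum_k\alpha_k^2|b_k|^r<\infty\quad\text{almost surely.}\tag{7}$$

*Then, almost surely, $J(\theta_k)$ converges and $\nabla J(\theta_k)\to0$.*

**Proof.** Let $q=\min(p/2,2)$. By Assumption 2, $\nabla J$ is bounded and Lipschitz, hence Hölder of order $q-1$. By Lemma 2(a), $E|\theta_{k+1}-\theta_k|^q\le C\alpha_k^q$. Therefore

$$EJ(\theta_{k+1})\le EJ(\theta_k)-\alpha_kE\big[\Gamma(b_k)|\nabla J(\theta_k)|^2\big]+C\alpha_k^q.$$

Since $J$ is bounded below, $\alpha_k\to0$ and $\sum_k\alpha_k=\infty$, the expectation in brackets has lower limit zero. Also $\sup_kE[1/\Gamma(b_k)]<\infty$. The Cauchy–Schwarz inequality gives $\liminf_kE|\nabla J(\theta_k)|=0$, and Fatou's lemma proves the first claim.

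Now assume (7). By (3),

$$E_k|\theta_{k+1}-\theta_k|^2\le C\alpha_k^2(1+|b_k|^r),$$

which is almost surely summable. As $\nabla J$ is Lipschitz,

$$E_kJ(\theta_{k+1})\le J(\theta_k)-\alpha_k\Gamma(b_k)|\nabla J(\theta_k)|^2+C\alpha_k^2(1+|b_k|^r).$$

By Lemma 4(a), $J(\theta_k)$ converges and $\sum_k\alpha_k\Gamma(b_k)|\nabla J(\theta_k)|^2<\infty$. By Lemma 4(b), the martingale part $M_k$ of $\theta_k$ converges.

We finish with the crossing argument of [1]. Suppose $\limsup_k|\nabla J(\theta_k)|>2\epsilon>0$. Then there are arbitrarily late times $m<n$ with $|\nabla J(\theta_m)|>2\epsilon$, $|\nabla J(\theta_n)|<\epsilon$, and $|\nabla J(\theta_k)|\ge\epsilon$ for $m\le k<n$. For such times,

$$\epsilon\le C|\theta_n-\theta_m|\le\frac C\epsilon\sum_{k=m}^{n-1}\alpha_k\Gamma(b_k)|\nabla J(\theta_k)|^2+C|M_n-M_m|.$$

The right side tends to zero, which is a contradiction. ∎

When $r>p/2$, the terms of (7) can have infinite expectation. To handle this, we weight the baseline by the squared step-sizes that it will meet before it is forgotten.

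Let $\kappa=a/4$, and consider only $k$ so large that $\kappa\beta_j\le1/2$ for all $j\ge k$. Define

$$u_k=\sum_{j\ge k}\alpha_j^2\prod_{i=k}^{j-1}(1-\kappa\beta_i),\qquad\text{so that}\quad u_k=\alpha_k^2+(1-\kappa\beta_k)u_{k+1}.\tag{8}$$

Since $u_k\to0$, summing the second identity gives

$$\kappa\sum_k\beta_ku_{k+1}\le\sum_k\alpha_k^2<\infty.\tag{9}$$

**Lemma 6** *Let Assumptions 1, 3 and 4 hold, with $1<r\le2$. Put*

$$\chi(t)=\min(t,t^r),\qquad e_k=E_k\,\chi\big(\beta_ku_{k+1}^{1/r}|\Delta_{k+1}|\big).$$

*If $\sum_ke_k<\infty$ almost surely, then (7) holds.*

**Proof.** Let $\phi(t)=(1+t)^{1/r}$ and $\Psi(z)=\phi(|z|^r)$. Then $\nabla\Psi(z)=|y|^{r-2}y$, where $y=z/\Psi(z)$. The map $z\mapsto y$ is Lipschitz and bounded by one. Thus $\nabla\Psi$ is bounded and Hölder of order $r-1$, and

$$\Psi(z+v)\le\Psi(z)+\nabla\Psi(z)^Tv+C\chi(|v|).\tag{10}$$

Define $G_k=\phi(u_k|b_k|^r)$ and $t=u_{k+1}|b_k|^r$. Apply (10) with $z=u_{k+1}^{1/r}b_k$ and $v=u_{k+1}^{1/r}\beta_k\Delta_{k+1}$. By (5), the conditional mean of the linear term is at most

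$$-ra\beta_ku_{k+1}\phi'(t)\,|b_k|^{r-1}(|b_k|-\rho).$$

We have $x^{r-1}(x-\rho)\ge x^r/2-C$ for $x\ge0$. Also $\phi'\le1$ and $ra/2\ge2\kappa$. Hence

$$E_kG_{k+1}\le\phi(t)-2\kappa\beta_kt\phi'(t)+C\beta_ku_{k+1}+Ce_k.$$

The function $\phi$ is concave and satisfies $\phi'(t/2)\le2\phi'(t)$. Using these two facts and (8),

$$\begin{aligned}\phi(t)-2\kappa\beta_kt\phi'(t)&\le\phi\big((1-\kappa\beta_k)t\big)\\&=\phi\big(u_k|b_k|^r-\alpha_k^2|b_k|^r\big)\\&\le G_k-r^{-1}G_k^{1-r}\alpha_k^2|b_k|^r.\end{aligned}$$

By (9) and Lemma 4(a), $G_k$ converges and $\sum_kG_k^{1-r}\alpha_k^2|b_k|^r<\infty$. Since $G_k$ is almost surely bounded, (7) follows. ∎

For $1<q\le\min(r,p/2)$ we have $\chi(t)\le t^q$. Thus (5) and Lemma 2(a) give

$$Ee_k\le C\beta_k^qu_{k+1}^{q/r}.\tag{11}$$

**Proposition 7** *Let Assumptions 1–4 hold. Suppose that either $\gamma\ge1/2$, or $\gamma<1/2$ and $p\ge p_*(\gamma)$. Then, almost surely, $J(\theta_k)$ converges and $\nabla J(\theta_k)\to0$. In particular, $p=8/3$ suffices without damping.*

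**Proof.** If $\gamma\ge1/2$ then $r\le1$, and the sum in (7) has finite mean by Lemma 2(a).

Otherwise take $q=p_*(\gamma)/2=2r/(r+1)$, which lies in $(1,r)$. By Hölder's inequality and (9),

$$\begin{aligned}\sum_k\beta_k^qu_{k+1}^{q/r}&=\sum_k(\beta_ku_{k+1})^{\frac2{r+1}}(\beta_k^2)^{\frac{r-1}{r+1}}\\&\le\Big(\sum_k\beta_ku_{k+1}\Big)^{\frac2{r+1}}\Big(\sum_k\beta_k^2\Big)^{\frac{r-1}{r+1}}<\infty.\end{aligned}$$

Now apply (11), Lemma 6 and Lemma 5. ∎

For a given pair of power law step-sizes, fewer moments suffice. For $\gamma<1/2$, define

$$p_c=\frac{2r}{2\mu+(r-1)\nu}.\tag{12}$$

Without damping, $p_c=4/(2\mu+\nu)$. In general $p_c<p_*(\gamma)$, and $p_c\to p_*(\gamma)$ as $\mu,\nu\to1/2$.

**Proposition 8** *Let $\gamma<1/2$, let the step-sizes be power laws, and let Assumptions 2–4 hold. The conclusions of Proposition 7 hold in each of the following cases.*

*(a) $p>p_c$.*

*(b) $p_c>2$, and there is a random variable $W\ge0$ with $EW^{p_c}<\infty$ such that $P_\theta(Z_\theta>x)\le CP(W>x)$ for all $\theta$ and $x$.*

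**Proof.** Put $q_c=p_c/2$, and note that $q_c<r$. For $j\ge k$ we have $\alpha_j^2\le Ck^{\nu-2\mu}\beta_j$. Also

$$\sum_{j\ge k}\kappa\beta_j\prod_{i=k}^{j-1}(1-\kappa\beta_i)\le1.$$

Hence $u_k\le Ck^{\nu-2\mu}$, and so $\beta_ku_{k+1}^{1/r}\le Ck^{-1/q_c}$.

In case (a), choose $q$ with $\max(1,q_c)<q\le\min(r,p/2)$. The bound (11) is then summable.

In case (b), Assumption 4 holds with $p=p_c$, and we use $\Phi$ with $q=q_c$. Treating $|b_k|\le\rho+1$ and $|b_k|>\rho+1$ separately gives

$$e_k\le CE\chi(k^{-1/q_c}W^2)+Ck^{-1}\Phi(b_k).$$

The second term has summable mean by Lemma 2(b). For the first, split the sum at $k=x^{q_c}$. Since $1<q_c<r$, this yields

$$\sum_k\chi(k^{-1/q_c}x)\le Cx^{q_c}\qquad(x\ge0).$$

Thus the first term sums to at most $CEW^{p_c}$. In both cases Lemmas 6 and 5 apply. ∎

## 2 A Matching Lower Bound

We now show that the excursions described in Section 1 do occur. The hypotheses are imposed only on a compact set and do not involve $J$. They also allow a symmetric score of infinite variance, which is needed in Section 3.

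**Proposition 9** *Let $\gamma<1/2$, let the step-sizes be power laws, and let $K\subset R^d$ be compact. Suppose the following hold uniformly for $\theta\in K$.*

*(i) $c|x|\le|D(\theta)x|\le C|x|$ for all $x$. Also $E_\theta S_\theta=0$ and $E_\theta|h_\theta|\le C$. Each diagonal entry of $S_\theta$ has modulus at least $c$ with probability at least $c$.*

*(ii) $E_\theta Z_\theta^{p_0}\le C$, where either $p_0>2$, or $1<p_0\le2$ and $S_\theta$ has the same law as $-S_\theta$.*

*(iii) There is a random variable $W\ge0$ such that, for all large $x$,*

$$\inf_bP_\theta\big(|S_\theta h_{1,\theta}-S_\theta^2b|>x\big)\ge cP(W^2>x).$$

*Put $s=\min(1,p_0/2)$ and $p_s=2r/(2\mu+(r-s)\nu)$, so that $p_s=p_c$ when $p_0\ge2$. If $EW^{p_s}=\infty$, then almost surely $\theta_k\notin K$ for infinitely many $k$.*

**Proof.** Fix $n$ and let $\mathcal E=\{\theta_j\in K\text{ for all }j\ge n\}$. It suffices to show that $P(\mathcal E)=0$. Let $K$ lie in the ball of radius $\ell\ge1$ about the origin. Define

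$$\tau_k=\lceil\epsilon k^{s\nu}\rceil,\qquad x_k=\Lambda k^{(2\mu-s\nu)/r}.$$

We will choose $\epsilon$ small and then $\Lambda$ large. The constants $c,C$ below depend on neither.

*Step 1: the baseline is large infinitely often.* We have $x_{k+1}/\beta_k\asymp\Lambda k^{2/p_s}$. Since $EW^{p_s}=\infty$, hypothesis (iii) gives

$$\sum_kP_k\big(|b_{k+1}-b_k|>2x_{k+1}\big)=\infty\quad\text{on }\mathcal E.$$

By the conditional Borel–Cantelli lemma [5], these jumps occur infinitely often, almost surely on $\mathcal E$. As $x_k$ is increasing,

$$|b_k|\ge x_k\ \text{ infinitely often, almost surely on }\mathcal E.\tag{13}$$

*Step 2: a large baseline persists.* Fix a large $k\ge n$ and condition on $\mathcal F_k$. Suppose that $B:=|b_k|\ge x_k$, and write $\tau=\tau_k$. For large $k$ we have $B\ge2$ and $\tau\le k$.

Let $T$ be the first $j\ge k$ at which $\theta_j\notin K$, or $|b_j-b_k|>B/2$, or $j=k+\tau$. For $k\le j<T$, (5) and (ii) give $E_j|\Delta_{j+1}|^s\le CB^s$. Since $t\mapsto t^s$ is subadditive,

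$$P_k\big(|b_T-b_k|>B/2\big)\le C\tau\beta_k^s\le C\epsilon.\tag{14}$$

*Step 3: reduction to a martingale.* For $k\le j\le T$, write $\theta_j-\theta_k=M_j-H_j$. Here $M_k=H_k=0$, the martingale $M$ has increments

$$d_{j+1}=\alpha_j\Gamma(b_j)D(\theta_j)S_{\theta_j}(\omega_{j+1})b_j\,1_{\{j<T\}},$$

and $H$ collects the terms containing $h$. By (i),

$$E_k\max_{j\le T}|H_j|\le C\tau\alpha_k\to0.$$

Define the event

$$\mathcal A=\Big\{T=k+\tau,\ \max_{j\le T}|M_j|\le3\ell\Big\}.$$

If $\mathcal E$ occurs, $|b_T-b_k|\le B/2$ and $\max_{j\le T}|H_j|\le\ell$, then $\mathcal A$ occurs. By (14),

$$P_k(\mathcal E)\le P_k(\mathcal A)+C\epsilon+o(1).\tag{15}$$

Here and below, $o(1)$ is a deterministic quantity that tends to zero with $k$.

*Step 4: the martingale escapes.* Put $\lambda=\alpha_kB^{r/2}$, so that $\tau\lambda^2\ge c\epsilon\Lambda^r$. For $k\le j<T$ we have $\alpha_j\Gamma(b_j)|b_j|\asymp\lambda$. Applying (i) to the largest coordinate of $b_j$ gives

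$$|d_{j+1}|\le C\lambda|S_{\theta_j}(\omega_{j+1})|,\qquad P_j\big(|d_{j+1}|\ge c\lambda\big)\ge c.$$

Suppose first that $p_0>2$. Let $T'$ be the smaller of $T$ and the first time at which $|M_j|>3\ell$. On $\mathcal A$ we have $T'=k+\tau$. Orthogonality of the increments gives

$$\begin{aligned}c\tau\lambda^2P_k(\mathcal A)\le E_k|M_{T'}|^2&\le18\ell^2+2E_k\max_j|d_j|^2\\&\le18\ell^2+C\lambda^2\tau^{2/p_0}.\end{aligned}$$

The last inequality bounds the maximum by $(\sum_j|d_j|^{p_0})^{1/p_0}$.

In the symmetric case, project each $d_j$ on the ball of radius $6\ell$. By symmetry, the projected increments still define a martingale, and it agrees with $M$ on $\mathcal A$. Stop it at $T$ or when it leaves the ball of radius $3\ell$. Its norm is then at most $9\ell$, so

$$c\tau\min(\lambda^2,\ell^2)P_k(\mathcal A)\le81\ell^2.$$

In both cases,

$$P_k(\mathcal A)\le\frac{C\ell^2}{\epsilon\Lambda^r}+o(1).$$

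Choose $\epsilon$ and then $\Lambda$ so that (15) gives $P_k(\mathcal E)\le1/2$ whenever $k$ is large and $|b_k|\ge x_k$. By Lévy's zero-one law, $P_k(\mathcal E)\to1$ almost surely on $\mathcal E$. This contradicts (13) unless $P(\mathcal E)=0$. ∎

**Example 10** *Let $d=1$, $D=1$ and $J(\theta)=\sqrt{1+\theta^2}$. Take independent variables $V\sim\mathcal N(0,1)$, $\xi\ge1$ and $\zeta$, with $\zeta$ uniform on $\{0,1\}$. The sample is $\omega=(Y,\xi,\zeta)$, where $Y=\theta+V/\xi$. Its score with respect to $\theta$ is $S=\xi V$. The likelihood ratio gradient estimate for the cost $\zeta+J(\theta)$ has*

$$h_1=\zeta S,\qquad h_2=J'(\theta).$$

*We assume that $E\xi^{p_0}<\infty$ for some $p_0>2$.*

In this example $|S|\le Z\le\sqrt2|S|$. Assumptions 2 and 3 hold, and Assumption 4 holds exactly when $E\xi^p<\infty$. The optimal baseline is $1/2$, and it halves the variance of the gradient estimate. With the baseline fixed at zero, the gradient estimates have bounded variance, and the proof of Lemma 5 shows that $\theta_k\to0$ almost surely.

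**Corollary 11** *Consider Example 10 with any initial values.*

*(a) Let $\gamma<1/2$, and take power law step-sizes with $p_c>2$. If $E\xi^{p_c}<\infty$, then $\theta_k\to0$ almost surely. If $E\xi^{p_c}=\infty$, then almost surely*

$$\limsup_k|\theta_k|=\infty,\qquad\limsup_k|J'(\theta_k)|=1.$$

*(b) Let $\gamma<1/2$ and $2<p<p_*(\gamma)$. There are power law step-sizes and a law for $\xi$ such that Assumptions 1–4 hold and $\theta_k$ is almost surely unbounded.*

*(c) Let $2<p<4$. There are power law step-sizes and a law for $\xi$ such that Assumptions 1–4 hold and $b_k$ is almost surely unbounded, for every $\gamma$.*

**Proof.** For every $b$, $|\zeta-b|\ge1/2$ with probability at least $1/2$, independently of $S$. Hence

$$P\big(|Sh_1-S^2b|>x\big)\ge\tfrac12P(S^2/2>x).\tag{16}$$

The first statement in (a) is Proposition 8(b). The second follows from Proposition 9 with $W=|S|/\sqrt2$ and $K=[-m,m]$, for every integer $m$.

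For (b), choose $\mu,\nu$ so close to $1/2$ that $p_c>p$. Take $P(\xi>t)=t^{-p_c}$ for $t\ge1$, and apply (a).

For (c), choose $1/2<\nu<2/p$ and $P(\xi>t)=t^{-2/\nu}$ for $t\ge1$. By (16), for each $m$,

$$P_k(|b_{k+1}-b_k|>m)\ge c_m/k.$$

The conditional Borel–Cantelli lemma completes the proof. ∎

**Remark 12** *By Lemma 5, $\liminf_k|\nabla J(\theta_k)|=0$ even in the divergent case of Corollary 11. The conclusion proved in [13] therefore does not detect the failure, which consists of recurring excursions of unbounded size. The square root $\gamma=1/2$ is the weakest power that prevents them for every $p>2$. We do not decide the endpoint $p=2$ for $\gamma\ge1/2$.*

**Remark 13** *The lower bound concerns the recursion (2), and other baseline updates can avoid it. For instance, suppose $h_1=fS\mathbf 1$ with $f$ bounded. The normalised least mean squares update replaces $\beta_k$ by $\beta_k(I+\beta_kS^2)^{-1}$. Each coordinate of $b_{k+1}$ is then a convex combination of $f$ and the same coordinate of $b_k$, so the baseline stays bounded.*

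## 3 Application to Trajectory Planning

We recall the model of [13]. At epochs $i=1,\dots,N$, the target is at $Q_i\in R^2$ and the observer is at $A_i\in R^2$. The law of the target does not depend on the observer. The observer's path is $A=F(\theta)$, where $\theta\in R^{2N}$ is the control, and we take $D=\nabla F$ in (1).

### 3.1 Bearings-only tracking

Put $\delta_i=Q_i-A_i$. The observations are

$$Y_i=m(\delta_i)+V_i,\qquad m(x)=\operatorname{atan}\big(x(1)/x(2)\big).$$

The $V_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of the target. Where $x(2)=0$, we set $m$ and its gradient to zero. The two diagonal entries of the score at epoch $i$ are

$$\frac{V_i}{\sigma^2|\delta_i|^2}\big(-\delta_i(2),\ \delta_i(1)\big).\tag{17}$$

The posterior is approximated with $L$ fixed particles. Particle $l$ has positions $Q_i^{(l)}$, test function value $\psi_l$, and bearing vector

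$$m_l(A)=\big(m(Q_i^{(l)}-A_i)\big)_{i\le N}.$$

Its normalised weight $w_l(y,A)$ is proportional to $\exp(-|y-m_l(A)|^2/2\sigma^2)$. The particle variance and the criterion are

$$f(y,A)=\sum_lw_l\psi_l^2-\Big(\sum_lw_l\psi_l\Big)^2,\qquad J(\theta)=E_\theta f(Y,F(\theta)).$$

The algorithm uses $h_1=f(Y,A)S\mathbf 1$ and $h_2=\nabla_Af(Y,A)$.

The first result strengthens the conclusion on the slow timescale in [13, Proposition 14]. That proposition takes $\gamma=1$ and requires (18) for every $p$.

**Proposition 14** *Let Assumptions 1 and 3 hold, and let $F$ be twice continuously differentiable with bounded first and second derivatives. Suppose that, for one $p>2$,*

$$\sup_{\theta,i}E|Q_i(2)-A_i(2)|^{-p}<\infty,\tag{18}$$

$$\inf_{\theta,i,l}|Q_i^{(l)}(2)-A_i(2)|>0.\tag{19}$$

*If $\gamma\ge1/2$, or if $\gamma<1/2$ and $p\ge p_*(\gamma)$, then almost surely $J(\theta_k)$ converges and $\nabla J(\theta_k)\to0$. In particular, the damping can be removed when (18) holds for $p=8/3$.*

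The second result concerns a target that can come arbitrarily close to the observer. Call a control *regular* if $Q_i^{(l)}(2)\ne A_i(2)$ for all $i,l$, and the vectors $m_1(A),\dots,m_L(A)$ are distinct.

**Proposition 15** *Let $F$ be continuously differentiable with an everywhere invertible Jacobian. Suppose that each $Q_i$ has a bounded, continuous and positive density, and that the $\psi_l$ are not all equal. Let $\gamma<1/2$, and take power law step-sizes with*

$$2\mu+(r-1)\nu<r.\tag{20}$$

*Then, almost surely, $\theta_k$ lies outside each compact set of regular controls infinitely often. In particular, it does not converge to a regular control.*

Without damping, (20) reads $2\mu+\nu<2$. For every $\gamma<1/2$, it holds when $\mu$ and $\nu$ are close to $1/2$.

The density assumption holds for nondegenerate Gaussian targets. The observer model of [13, Example 13] has a block triangular, invertible Jacobian. The regular controls form an open set. If the particles have distinct positions at the first epoch, the complement of this set has measure zero, because each way of being irregular confines some $A_i$ to a line.

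## 4 Proof of Propositions 14 and 15

The function $f$ is bounded. It is a polynomial in weights proportional to

$$\exp\big((y^Tm_l-|m_l|^2/2)/\sigma^2\big).$$

Off the line $x(2)=0$, we have $|\nabla m(x)|=|x|^{-1}$ and $|\nabla^2m(x)|\le C|x|^{-2}$. Consequently, on any set of paths $A$ for which the quantities in (19) are bounded away from zero,

$$|\nabla f(y,A)|\le C(1+|y|),\qquad|\nabla^2f(y,A)|\le C(1+|y|)^2.\tag{21}$$

The derivatives here are taken in $(y,A)$. Also, by (17),

$$|Y|\le C+|V|,\qquad Z_\theta\le C|S_\theta|\le C|V|\max_i|\delta_i|^{-1}.\tag{22}$$

### 4.1 Verifying the assumptions of Proposition 7

Assumption 4 and the bound on $E_\theta|h_\theta|^2$ follow from (18), (21) and (22). The score has mean zero, $D$ is bounded, and $J\ge0$. It remains to identify $\nabla J$ and to show that it is Lipschitz.

Fix $\theta,\theta'$ and put $\theta_t=\theta+t(\theta'-\theta)$ for $0\le t\le1$. Along this segment, (18) gives

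$$E\int_0^1|\delta_i(2)|^{-2}\,dt<\infty.$$

Since $\delta_i(2)$ is Lipschitz in $t$, a zero would make the integral infinite. Hence, almost surely, no $\delta_i(2)$ vanishes on the segment.

With $Q$ and $V$ held fixed, $f(Y,F(\theta_t))$ is therefore twice continuously differentiable in $t$. By (21), its second derivative is at most

$$C(1+|V|)^2\Big(1+\max_i|\delta_i|^{-2}\Big)|\theta'-\theta|^2.$$

Taylor's formula and Fubini's theorem now give

$$\big|J(\theta')-J(\theta)-g(\theta)^T(\theta'-\theta)\big|\le C|\theta'-\theta|^2,$$

where $g(\theta)$ is the expected gradient taken with $Q,V$ fixed. Thus $g=\nabla J$. The same bound shows that $J+C|\cdot|^2$ is convex and $J-C|\cdot|^2$ is concave, so $\nabla J$ is Lipschitz.

Finally, Gaussian integration by parts gives

$$E\big[\partial_{y_i}f\;\nabla_{A_i}m(Q_i-A_i)\big]=E\big[f\,\sigma^{-2}V_i\,\nabla_{A_i}m(Q_i-A_i)\big].$$

By (17), the right side is the $i$-th block of $E_\theta h_1$. Hence $g=\nabla F\,E_\theta(h_1+h_2)$. Assumption 2 holds, and Proposition 7 proves Proposition 14. ∎

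### 4.2 Verifying the conditions of Proposition 9

Let $K$ be a compact set of regular controls.

#### 4.2.1 Conditions (i) and (ii)

The matrix $D$ and its inverse are bounded on $K$. The score is symmetric, because $V$ is symmetric and independent of the target.

As the densities are bounded, $E|\delta_i|^{-p_0}$ is bounded for each $p_0<2$. By (22), condition (ii) holds for every $p_0\in(1,2)$. Together with (21), this also bounds $E_\theta|h_\theta|$.

Uniformly on $K$, there is positive probability that $|\delta_i-(1,1)|\le1/2$ and $|V_i|\ge1$. On this event both entries in (17) are bounded away from zero. This proves (i).

#### 4.2.2 Condition (iii)

Fix a regular control. The function $y\mapsto f(y,A)$ is real analytic, and it is positive because the $\psi_l$ are not all equal.

Let $m_l$ be a bearing vector of largest norm. Since the bearing vectors are distinct, $m_l^Tm_j<|m_l|^2$ for $j\ne l$. Along $y=tm_l$, as $t\to\infty$, we therefore have $w_l\to1$ and $f\to0$. So $f(\cdot,A)$ is not constant. By analyticity, it is not constant on the half-space $\{y(1)>\pi/2+1\}$.

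Choose two closed balls in this half-space, and $\eta>0$, such that the values of $f$ on one exceed those on the other by more than $2\eta$. By continuity, the same balls serve for all nearby controls. Finitely many such neighbourhoods cover $K$, so one $\eta$ serves for all of $K$.

Given the target path, $Y$ is Gaussian with mean in $[-\pi/2,\pi/2]^N$ and covariance $\sigma^2I$. It therefore falls in each of these balls with probability at least $c$, and when it does, $V_1>1$. Hence, for every $b$ and every $\theta\in K$,

$$P_\theta\big(V_1>1,\ |f(Y,A)-b(1)|\ge\eta\ \big|\ Q\big)\ge c.\tag{23}$$

The first coordinate of $Sh_1-S^2b$ is

$$\sigma^{-4}V_1^2\,\frac{\delta_1(2)^2}{|\delta_1|^4}\,\big(f(Y,A)-b(1)\big).$$

For $t\ge1$, the inequality $|\delta_1(2)|/|\delta_1|^2>t$ holds whenever $0<|\delta_1|<1/(2t)$ and $|\delta_1(2)|\ge|\delta_1|/2$. This region has area $ct^{-2}$, and the density of $\delta_1$ is bounded below on it, uniformly on $K$. Combining this with (23),

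$$\inf_bP_\theta\big(|Sh_1-S^2b|>x\big)\ge c/x$$

for all large $x$. Thus (iii) holds with $P(W>t)=t^{-2}$ for $t\ge1$.

Condition (20) says that $p_c>2$. Taking $p_0$ close enough to $2$ gives $p_s>2$, and hence $EW^{p_s}=\infty$. Proposition 9 now applies to $K$. Exhausting the open set of regular controls by countably many compact sets proves Proposition 15. ∎
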